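# Orthogonal Irreducible Cartesian Tensor Decompositions and Equivariant Bases from Polynomially Many Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An orthogonal decomposition of rank-$n$ tensors into irreducible Cartesian tensors (ICTs) consists of $\Theta(3^n/\sqrt n)$ matrices. Shao, Li, Lin and Cui build them from path matrices and report that storage becomes the obstacle at $n=10$. Matrices that differ by a permutation of tensor indices, called isomers, need to be stored only once. We prove that this saves little for path matrices: at least two thirds of the resulting matrices are pairwise non-isomeric. We then construct a complete, exactly orthogonal ICT decomposition with only polynomially many isomer classes, where at least $n+1$ are necessary. A polynomial bound also holds for orthogonal bases of equivariant spaces, and for every subgroup of $O(d)$ or $U(d)$ with $d$ fixed. These results follow from a theorem on the symmetric group: every irreducible representation of $S_n$ with at most $d$ rows has an orthonormal basis contained in $n^{O_d(1)}$ orbits.

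## 1. Introduction

Equivariant networks on Cartesian tensors use projections onto irreducible components and bases of equivariant linear maps. Shao et al. (2025) obtain both, in orthogonal form, by contracting Clebsch–Gordan (CG) tensors along the paths of the parentage scheme. Each path gives one matrix, and at rank 10 there are 8953 paths.

The spanning set of Brauer (1937) and Pearce-Crump (2023) is economical in a different way. All its members come from one product of Kronecker deltas by permuting indices, an operation that only changes the order in which an array is read. However, this set is not orthogonal, and at high rank it is not linearly independent.

We ask whether the two advantages can be combined. How many tensors are needed if their index permutations must supply a complete orthogonal decomposition? Table 1 gives our answer.

| Orthogonal ICT decomposition of rank $n\ge2$ | Isomer classes |
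|---|---|
| Path matrices (Shao et al., 2025) | $\Theta(3^n/\sqrt n)$, by Theorem 3 |
| This work | $n^{O(1)}$, by Theorem 9 |
| Any decomposition | at least $n+1$ |

*Table 1: Number of decomposition matrices up to permutation of indices.*

There are three contributions.

- We prove an exponential lower bound for path matrices, tight up to a factor $3/2$.
- We show that every irreducible representation of $S_n$ with boundedly many rows has an orthonormal basis in polynomially many orbits.
- We deduce polynomial bounds for ICT decompositions and equivariant bases, including other groups and spherical tensor product spaces.

The exponents are very large, so the construction is an asymptotic one.

Sections 2 and 3 give the background and formulate the problem. Section 4 proves the lower bound. Section 5 contains the construction, and Section 6 applies it. Sections 7–9 cover related works, limitations and conclusions. Two supporting lemmas are proved in Appendix A.

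## 2. Preliminaries

Representations are real unless stated otherwise. Finite groups act orthogonally, direct sums of subspaces are orthogonal, and logarithms have base 2. The facts in Sections 2.1 and 2.2 are standard (Fulton and Harris, 1991; Macdonald, 1995).

### 2.1 Schur–Weyl Duality

Let $V=\mathbb R^d$, and let $S_n$ permute the indices of $V^{\otimes n}$. A *shape* is a partition with at most $d$ rows. We have

$$V^{\otimes n}=\bigoplus_{\lambda}F_\lambda\otimes S^\lambda, \tag{1}$$

where $\lambda$ runs over the shapes of size $n$, $F_\lambda$ is the irreducible $GL_d$-module of highest weight $\lambda$, and $S^\lambda$ is the irreducible $S_n$-module. The inner product on each summand is a product of inner products.

Write $\operatorname{Ent}$ for Shannon entropy. For a shape $\kappa$ of size $k\ge1$, the dimension formulas give

$$\dim F_\kappa\le (k+d)^{d^2},\qquad \dim S^\kappa\ge 2^{k\operatorname{Ent}(\kappa/k)}(k+d)^{-d^2}. \tag{2}$$

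A subspace $X\subseteq V^{\otimes n}$ is *stable* if it is $GL_d$-invariant. Its orthogonal complement is then stable too. Let $X(\alpha)$ be its weight space of weight $\alpha\in\mathbb Z^d$, and let $X[\lambda]$ be its space of highest weight vectors of weight $\lambda$. Thus $V^{\otimes n}[\lambda]\cong S^\lambda$.

Put $\rho=(d-1,\dots,1,0)$. If a stable subspace $X$ is also invariant under $\Gamma\le S_n$, Weyl's character formula gives an isomorphism of $\Gamma$-modules

$$X[\lambda]\oplus\bigoplus_{w\in S_d\text{ odd}}X(\lambda+\rho-w\rho)\;\cong\bigoplus_{w\in S_d\text{ even}}X(\lambda+\rho-w\rho). \tag{3}$$

The $d!$ weights in (3) are distinct.

Finally, if $F_\lambda$ occurs in $\bigotimes_iF_{\kappa^i}$, then $\sum_i\kappa^i$ dominates $\lambda$. Writing $p^\alpha=\prod_jp_j^{\alpha_j}$, we get

$$p^\lambda\le\prod_ip^{\kappa^i}\qquad\text{whenever }p_1\ge\dots\ge p_d>0. \tag{4}$$

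### 2.2 Restriction and Induction

For $\nu\subseteq\mu$, the skew module is $S^{\mu/\nu}=\bigoplus_\alpha c^\mu_{\nu\alpha}S^\alpha$. Only shapes $\alpha\subseteq\mu$ occur, and $c^\mu_{\nu\alpha}\le\dim F_\nu\dim F_\alpha$. For $a+b=|\mu|-|\nu|$,

$$S^{\mu/\nu}\big|_{S_a\times S_b}\cong\bigoplus_{\nu\subseteq\xi\subseteq\mu,\ |\xi|=|\nu|+a}S^{\xi/\nu}\otimes S^{\mu/\xi}. \tag{5}$$

If a skew diagram has two parts with no common row or column, its module is induced from the product of the modules of the parts.

A *horizontal strip* is a skew diagram with at most one box in each column. Pieri's rule says that inducing $S^\nu\otimes\mathbf 1$ from $S_{|\nu|}\times S_b$ gives one copy of each $S^\xi$ for which $\xi/\nu$ is a horizontal strip of size $b$.

### 2.3 Path Matrices

For $d=3$, a path is a sequence $l_0=0,l_1,\dots,l_n$ with $|l_{t-1}-1|\le l_t\le l_{t-1}+1$. Its normalized path matrix $P$ embeds the weight-$l_n$ representation of $SO(3)$ isometrically in $V^{\otimes n}$. It is formed by coupling one factor at a time, so that the first $t$ factors have weight $l_t$. Shao et al. (2025) prove that the matrices $H=PP^\top$ form an orthogonal ICT decomposition.

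## 3. Problem Formulation

An *orthogonal decomposition* of $V^{\otimes n}$ under $G\le O(d)$ is a family of orthogonal projectors onto mutually orthogonal irreducible subspaces, with sum $I$. For $G=O(3)$ this is an orthogonal ICT decomposition.

Two projectors are *isomers* if $H'=\pi H\pi^{-1}$ for some $\pi\in S_n$. Two elements of a basis of $\operatorname{Hom}_G(V^{\otimes n},V^{\otimes n'})$ are isomers if $B'=\pi'B\pi^{-1}$ with $\pi\in S_n$ and $\pi'\in S_{n'}$. We want few isomer classes in both cases, and both questions reduce to the following quantity.

**Definition 1.** Let $E$ be a subspace of a representation of a finite group $\Gamma$. Then $\tau_\Gamma(E)$ is the least number of $\Gamma$-orbits whose union contains an orthonormal basis of $E$. We omit $\Gamma$ when it is the full symmetric group.

The subspace need not be invariant, and the basis may use only part of each orbit.

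**Lemma 2.**

1. If $E$ is an orthogonal sum of any number of subspaces, each a $\Gamma$-translate of one of $E_1,\dots,E_t$, then $\tau_\Gamma(E)\le\sum_i\tau_\Gamma(E_i)$. In particular, induction does not increase $\tau$.
2. If $\Gamma'\le\Gamma$ and $\phi$ is a $\Gamma'$-equivariant isometry, then $\tau_\Gamma(\phi E)\le\tau_{\Gamma'}(E)$. Isomorphic representations admit an equivariant isometry.
3. $\tau_{\Gamma\times\Gamma'}(E\otimes E')\le\tau_\Gamma(E)\,\tau_{\Gamma'}(E')$.

## 4. A Lower Bound for Path Matrices

**Theorem 3.** The decomposition matrices of distinct paths with $l_1,\dots,l_n\ge1$ are not isomers. These paths make up at least two thirds of all paths.

**Proof.** Let $\mathbf L^{(i)}$ be the angular momentum operator of the $i$th factor, and let $\mathbf L$ be that of the weight-$l_n$ representation. By the Wigner–Eckart theorem,

$$P^*\mathbf L^{(i)}P=g_i\mathbf L$$

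for scalars $g_i$ that depend only on $H$. Permuting indices permutes the $g_i$. The matrix rank of $H$ determines $l_n$, so it suffices to recover the path from $l_n$ and the multiset $\{g_1,\dots,g_n\}$.

Put $G_t=g_1+\dots+g_t$. Then $G_n=1$, and the Landé projection formula gives $G_{t-1}=\gamma_tG_t$, where

$$\gamma_t=\frac{l_t(l_t+1)+l_{t-1}(l_{t-1}+1)-2}{2l_t(l_t+1)}.$$

For $t\ge2$ we have $\gamma_t>0$, so every $G_t$ with $t\ge1$ is positive. Set $a_t=G_t/(l_t+1)$ and $b_t=G_t/l_t$. Then $g_1=b_1$. For $t\ge2$, with $l=l_t$, substitution gives:

| step | $l_{t-1}$ | $\gamma_t$ | $g_t$ | $a_{t-1}/a_t$ | $b_{t-1}/b_t$ |
|---|---|---|---|---|---|
| up | $l-1$ | $1-\frac1l$ | $b_t$ | $1-\frac1{l^2}$ | $1$ |
| flat | $l$ | $1-\frac1{l(l+1)}$ | $\frac{b_t}{l+1}$ | $\gamma_t$ | $\gamma_t$ |
| down | $l+1$ | $1+\frac1{l+1}$ | $-a_t$ | $1$ | $1-\frac1{(l+1)^2}$ |

The intervals $[-a_t,b_t]$ increase with $t$, and $g_t\in[-a_t,b_t]$. By the table, $\{g_1,\dots,g_t\}$ contains $b_t$ exactly when step $t$ is up, and contains $-a_t$ exactly when it is down.

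Hence $l_t$, $G_t$ and this multiset determine step $t$, and with it $l_{t-1}$, $G_{t-1}$ and $g_t$. Removing $g_t$ and repeating recovers the path.

For the count, let $N_n(j)$ be the number of sequences in $\{-1,0,1\}^n$ with sum $j$. Each irreducible component has a one-dimensional subspace fixed by rotations about a given axis. The total number of paths is therefore

$$N_n(0)=N_{n-1}(0)+2N_{n-1}(1)=\Theta(3^n/\sqrt n).$$

By the reflection principle, $N_{n-1}(0)+N_{n-1}(1)$ of them stay positive. Since $N_{n-1}(1)\le N_{n-1}(0)$, the proportion is at least $2/3$. ∎

At rank 10 this gives at least 6046 classes among the 8953 matrices.

## 5. Orthonormal Bases with Few Isomer Classes

We now bound $\tau(S^\lambda)$. Throughout, *polynomial* means at most $(n+1)^C$, with $C$ depending only on the fixed parameters $d$ and $\delta$.

### 5.1 Dense Coding by Index Permutations

On four indices, put $z=(12)$ and $x=(13)(24)$. The *active part* of $V^{\otimes4}$ is

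$$(\operatorname{Sym}^2V\otimes\Lambda^2V)\oplus(\Lambda^2V\otimes\operatorname{Sym}^2V).$$

Here $z$ acts as $+1$ on the first summand and $-1$ on the second, while $x$ exchanges them. Thus $xz=-zx$ on the active part.

We say that $E\subseteq V^{\otimes n}$ has $c$ *switches* if there are $c$ disjoint quadruples of indices whose permutations $x_i,z_i$ preserve $E$ and satisfy $x_iz_i=-z_ix_i$ on $E$. The next lemma is the dense coding construction of Bennett and Wiesner (1992) in this setting.

**Lemma 4.** If $E$ has $c$ switches and $\dim E\le4^c$, then $\tau(E)\le c+1$.

**Proof.** Let $E_0\subseteq E$ be the subspace fixed by all $z_i$. The $2^c$ products of the $x_i$ carry it onto the joint eigenspaces of the $z_i$. Hence $E\cong(\mathbb R^2)^{\otimes c}\otimes E_0$. On the $i$th factor, $x_i$ swaps $e_0$ and $e_1$, and $z_i$ negates $e_1$.

Since $\dim E_0\le2^c$, binary expansion splits $E_0$ into at most $c+1$ subspaces whose dimensions have the form $2^b$ with $b\le c$. Identify one of them with $(\mathbb R^2)^{\otimes b}$, and pair its factors with the first $b$ switches. The corresponding part of $E$ is

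$$(\mathbb R^2\otimes\mathbb R^2)^{\otimes b}\otimes(\mathbb R^2)^{\otimes(c-b)}.$$

Let $\omega=(e_0\otimes e_0+e_1\otimes e_1)/\sqrt2$. Applying $1,x,z,xz$ to the first factor of $\omega$ gives an orthonormal basis of $\mathbb R^2\otimes\mathbb R^2$. Applying $1,x$ to $e_0$ gives one of $\mathbb R^2$. So the orbit of $\omega^{\otimes b}\otimes e_0^{\otimes(c-b)}$ contains an orthonormal basis of this part. ∎

**An example.** For $d=3$, the space $\operatorname{Sym}^2V\otimes\Lambda^2V$ contains two orthogonal weight-one components. Let $P_1,P_2$ be their equivariant isometric embeddings, and put $P=(P_1+xP_2)/\sqrt2$. Then $P,xP,zP,xzP$ have mutually orthogonal images. One matrix thus supplies four of the six weight-one ICTs of rank four.

### 5.2 Shapes without a Long First Row

We cut the indices into blocks of constant length. Components with many switches are handled by Lemma 4. The remaining components are small, and we join them with specially reserved basis vectors to form permutation representations.

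**Proposition 5.** Fix $d\ge2$ and $0<\delta<1$. If $\lambda\vdash n$ has exactly $d$ rows and $\lambda_1\le(1-\delta)n$, then $\tau(S^\lambda)$ is polynomial.

**Proof.** We work in $V^{\otimes n}[\lambda]$. Put

$$p=\lambda/n,\qquad \eta=\operatorname{Ent}(p),\qquad \beta=\delta/128,\qquad m=\lceil(\log d)/\beta\rceil.$$

Note that $\eta\ge-\log p_1\ge\delta$. Fix a multiple $k$ of $4\,d!$, depending only on $d$ and $\delta$, such that

$$2(k+d)^{d^2}\le2^{\beta k},\qquad 2(k+1)^{d+1}(mk+d\cdot d!)^d\le2^{\beta k}. \tag{6}$$

By uniform continuity, we may also require that probability vectors within $\ell^1$-distance $2d\cdot d!/k$ have entropies within $\beta$. We may assume that $n$ is large in terms of these constants.

**Step 1: splitting the shape.** Bundle the columns of $\lambda$ into *bricks*, each consisting of $d!$ boxes in columns of one height. Fewer than $d\cdot d!$ boxes remain.

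Let $r$ be the largest multiple of $m$ for which at least $rk/d!$ bricks are available. List that many bricks by height and deal them cyclically into $r$ piles. This gives shapes $\hat\kappa^1,\dots,\hat\kappa^r$ of size $k$. The unused columns form a shape $\hat\kappa^0$ of size $h=n-rk<mk+d\cdot d!$, and

$$\hat\kappa^0+\hat\kappa^1+\dots+\hat\kappa^r=\lambda.$$

Two piles differ by at most one brick of each height. Therefore $\|\hat\kappa^i/k-p\|_1\le d\cdot d!/k+2h/n$ for $i\ge1$. For large $n$, (2) and (6) give

$$\dim S^{\hat\kappa^i}\ge2^{k(\eta-2\beta)}\qquad(1\le i\le r). \tag{7}$$

Since $h$ is bounded, we may also assume $h\log d\le r/m$.

**Step 2: splitting the tensor space.** Divide the indices into $r$ blocks of length $k$ and a tail of length $h$. The group $S_r$ permutes whole blocks.

Divide a block $U=V^{\otimes k}$ into $q=k/4$ quadruples. Splitting each quadruple into its active part and the complement gives $U=\bigoplus_AU_A$, where $A$ is the set of active quadruples. The subspace of $U_A$ fixed by all $z_a$, $a\in A$, is stable. Decompose it into irreducible stable subspaces.

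For each such subspace $Y\cong F_\kappa$, call

$$\bigoplus_{A'\subseteq A}\Big(\prod_{a\in A'}x_a\Big)Y$$

a *cell of type* $(\kappa,j)$, where $j=|A|$. A cell is stable, has $j$ switches, and has dimension $2^j\dim F_\kappa$. The cells decompose $U$. Let $U_{(\kappa,j)}$ be the sum of the cells of type $(\kappa,j)$.

A *word* $u$ consists of types $u_i=(\kappa^i,j_i)$ for $1\le i\le r$, together with a shape $\kappa^0$ of size $h$. Put

$$X_u=U_{u_1}\otimes\dots\otimes U_{u_r}\otimes W_{\kappa^0},\qquad c(u)=\sum_ij_i,$$

where $W_{\kappa^0}$ is the summand of $V^{\otimes h}$ indexed by $\kappa^0$ in (1). Then $V^{\otimes n}[\lambda]=\bigoplus_uX_u[\lambda]$.

Discard the words with $X_u[\lambda]=0$. Call a remaining word *stretched* if $\sum_{i\ge0}\kappa^i=\lambda$. Otherwise call it *rich* if $c(u)\ge\beta kr$, and *poor* if not. Each class is invariant under $S_r$.

**Step 3: rich words.** Split $X_u$ into products $X$ of $r$ cells and the tail space. Each $X[\lambda]$ has $c=c(u)$ switches, because permutations commute with $GL_d$. By (2), (6) and $d^h\le2^r$,

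$$\dim X[\lambda]\le2^c(k+d)^{d^2r}d^h\le2^{c+\beta kr}\le4^c.$$

Lemma 4 gives $\tau(X[\lambda])\le n+1$. Up to block permutations, $X$ is determined by the tail shape and the number of occurrences of each cell. There are at most $d^k$ cells, so there are polynomially many possibilities. By Lemma 2, the sum over all rich words has polynomial $\tau$.

**Step 4: stretched words.** Choose an orthonormal basis $\Sigma_\kappa$ of each $U[\kappa]$, and one of each $V^{\otimes h}[\kappa^0]$. A *string* is a product $y_1\otimes\dots\otimes y_r\otimes y_0$ of these basis vectors whose weights sum to $\lambda$.

The top weight space of a tensor product of irreducible modules is the product of their top weight spaces. Hence the strings form an orthonormal basis of the sum of $X_u[\lambda]$ over stretched words. They are permuted by $S_r$, with polynomially many orbits.

A *tag* is a pair consisting of a type and a shape of size $h$. By (6), there are at most $2^{\beta k-1}$ tags. Assign one tag to each element of each $\Sigma_\kappa$, using the tags as evenly as possible. By (7) and $\eta\ge3\beta$,

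$$\text{every tag occurs at least }2^{k(\eta-3\beta)}\text{ times in }\Sigma_{\hat\kappa^i}\quad(1\le i\le r). \tag{8}$$

**Step 5: poor words are small.** Let $D=\operatorname{diag}(p)$ and $\sigma=\sum_ip_i^2\le1-\delta$. The trace of $D^{\otimes4}$ on the active part is

$$\theta=2\cdot\frac{1+\sigma}2\cdot\frac{1-\sigma}2\ge\frac\delta2.$$

So the trace of $D^{\otimes k}$ on $\bigoplus_\kappa U_{(\kappa,j)}$ is

$$\binom qj\theta^j(1-\theta)^{q-j}\le2^j(1-\theta/2)^q\le2^{j-8\beta k}.$$

Each copy of $F_\kappa$ contributes at least $p^\kappa$ to this trace. Since $\dim F_\kappa\le2^{\beta k}$, it follows that

$$\dim U_{(\kappa,j)}\le p^{-\kappa}2^{j-7\beta k}.$$

Let $u$ be poor. By (4), $\prod_{i\ge1}p^{-\kappa^i}\le p^{-\lambda}=2^{n\eta}$. Using $c(u)<\beta kr$ and $h\eta\le r\le\beta kr$, we obtain

$$\sum_{i=1}^r\log\dim U_{u_i}\le n\eta-6\beta kr\le kr(\eta-5\beta).$$

Sort the blocks by $\dim U_{u_i}$, and deal them cyclically into $r/m$ ordered *bundles* of $m$ blocks. By telescoping, the sums of $\log\dim U_{u_i}$ over two bundles differ by at most $k\log d\le\beta mk$. Every bundle $Q$ therefore satisfies

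$$\prod_{i\in Q}\dim U_{u_i}\le2^{mk(\eta-4\beta)}. \tag{9}$$

**Step 6: completing the poor components.** Choose one poor word $u$ from each $S_r$-orbit. The *profile* of a bundle $Q$ is the sequence $(u_i,\hat\kappa^i)_{i\in Q}$. Set aside $\lceil h\log d\rceil$ bundles. Let $\Gamma\le S_r$ consist of all permutations of the other bundles that preserve profiles and the order within bundles.

Choose orthonormal bases of weight vectors in the spaces $U_{(\kappa,j)}$ and in the tail. Their products form a basis $\mathcal B$ of $X_u$, which $\Gamma$ permutes. It has polynomially many $\Gamma$-orbits, since the number of profiles, the dimension of a bundle and the number of fixed indices are all bounded.

Let $\Omega$ be the set of strings in which $y_0$ is one fixed basis vector of weight $\hat\kappa^0$, and each $y_i$ is an element of $\Sigma_{\hat\kappa^i}$ with tag $(u_i,\kappa^0)$. We construct a $\Gamma$-equivariant injection $\mathcal B\to\Omega$.

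By (8) and (9), each bundle has at least twice as many allowed tuples $(y_i)_{i\in Q}$ as product basis vectors. For each profile, choose two injections with disjoint images from these basis vectors to these tuples. Use the first injection on every bundle that was not set aside. On those set aside, use the choices between the two injections to record the tail basis vector. The resulting map is injective and equivariant.

Let $\mathcal Y_u\subseteq\Omega$ be the image of the elements of $\mathcal B$ with weight $\lambda+\rho-w\rho$ for some odd $w$. By (3), the space

$$X_u[\lambda]\oplus\operatorname{span}\mathcal Y_u \tag{10}$$

is isomorphic to the permutation representation of $\Gamma$ on an invariant subset of $\mathcal B$. By Lemma 2, it has polynomial $\tau$.

For every other word $u'$ in the orbit of $u$, choose one $\pi\in S_r$ with $u'=\pi u$, and put $\mathcal Y_{u'}=\pi\mathcal Y_u$. The tags of a string in $\mathcal Y_{u'}$ determine $u'$. Hence these sets of strings are pairwise disjoint over all poor words, and the spaces (10) are mutually orthogonal. They fall into polynomially many $S_r$-orbits, so their sum has polynomial $\tau$.

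Finally, $V^{\otimes n}[\lambda]$ is the orthogonal sum of the rich components, the spaces (10), and the span of the unused strings. Each of these three parts has polynomial $\tau$. ∎

### 5.3 Shapes with a Long First Row

Step 5 loses its margin when the first row contains almost every box. In that range we remove the first row and use induction. We need one matching lemma.

**Lemma 6.** If $|J|\ge(K+1)s$, there are maps $f_1,\dots,f_K$ on the subsets of $J$ of size less than $s$ such that each $f_\alpha$ adds one element and $(\alpha,T)\mapsto f_\alpha(T)$ is injective.

**Proposition 7.** Suppose that $\tau(S^\alpha)$ is polynomial in $|\alpha|$ for all $\alpha$ with at most $d-1$ rows. Let $\lambda=(n-s,\mu)$ have $d$ rows, with $s\le n/(2^{d+1}+3)$. Then $\tau(S^\lambda)$ is polynomial.

**Proof.** By the hypothesis and Section 2.2, every $S^{\zeta/\nu}$ with $\nu\subseteq\zeta\subseteq\mu$ has an orthonormal basis in polynomially many orbits. Fix such bases.

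**Step 1: restriction.** Divide the indices into $I$ and $J$, with $|I|=2s$. For $\nu\subseteq\mu$, write $\bar\nu=(2s-|\nu|,\nu)$. Since $2s-|\nu|\ge\mu_1$, the first row of $\lambda/\bar\nu$ shares no column with its other rows. Section 2.2 therefore gives

$$S^\lambda=\bigoplus_{\nu\subseteq\mu}\ \bigoplus_{T\subseteq J,\ |T|=s-|\nu|}E(\nu,T),\qquad E(\nu,T)=S^{\bar\nu}\otimes Z(\nu,T).$$

Here $S_I$ acts on $S^{\bar\nu}$, and $\pi Z(\nu,T)=Z(\nu,\pi T)$ for $\pi\in S_J$. The group $S_T$ acts on $Z(\nu,T)$ as on $S^{\mu/\nu}$, while $S_{J\setminus T}$ acts trivially.

Write $\nu'\prec\nu$ if $\nu/\nu'$ is a nonempty horizontal strip. By Pieri's rule, the $S_I$-module

$$D_\nu=S^{\bar\nu}\oplus\bigoplus_{\nu'\prec\nu}S^{\bar\nu'}$$

is induced from $S^\nu\otimes\mathbf 1$. Hence $\tau(D_\nu)$ is polynomial.

**Step 2: embeddings.** Order $J$. Let $T_\nu$ consist of its first $s-|\nu|$ elements, and put $Z_\nu=Z(\nu,T_\nu)$.

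For $\nu\subseteq\zeta\subseteq\mu$, restrict $Z_\nu$ to $S_{T_\nu\setminus T_\zeta}\times S_{T_\zeta}$. By (5), products of the fixed bases give an orthonormal basis of $Z_\nu$ in polynomially many orbits. One summand in (5) is $S^{\zeta/\nu}\otimes S^{\mu/\zeta}$. Fixing one basis vector in its first factor gives an $S_{T_\zeta}$-equivariant isometry

$$\iota_{\zeta\nu}:Z_\zeta\to Z_\nu,$$

where we take $\iota_{\nu\nu}$ to be the identity. Let $C_{\zeta\nu}$ be the orthogonal complement of its image. It is spanned by part of the basis just described, so $\tau_{S_{T_\nu}}(C_{\zeta\nu})$ is polynomial.

**Step 3: pieces and towers.** We define two kinds of subspaces $N\subseteq Z_\nu$, called *pieces*, indexed by shapes $\nu\subseteq\xi\subseteq\zeta\subseteq\mu$. Each has a specified copy $N_{\nu'}\subseteq Z_{\nu'}$ for every $\nu'\prec\nu$.

| kind | piece $N$ | copy $N_{\nu'}$ | complement of $N_{\nu'}$ in $Z_{\nu'}$ |
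|---|---|---|---|
| first | $\iota_{\xi\nu}\iota_{\zeta\xi}Z_\zeta$ | $\iota_{\zeta\nu'}Z_\zeta$ | $C_{\zeta\nu'}$ |
| second | $C_{\zeta\nu}$ | $\iota_{\nu\nu'}C_{\zeta\nu}$ | $C_{\nu\nu'}\oplus\iota_{\nu\nu'}\iota_{\zeta\nu}Z_\zeta$ |

The whole of $Z_\nu$ is a piece of the first kind. The last column shows that the complement of a copy is a sum of at most two pieces.

The *tower* of $N$ is

$$\Theta(N)=(S^{\bar\nu}\otimes N)\oplus\bigoplus_{\nu'\prec\nu}(S^{\bar\nu'}\otimes N_{\nu'}).$$

For the first kind, the maps in the table make $\Theta(N)$ the image of $D_\nu\otimes Z_\zeta$ under an $(S_I\times S_{T_\zeta})$-equivariant isometry. For the second kind, it is the image of $D_\nu\otimes C_{\zeta\nu}$ under an $(S_I\times S_{T_\nu})$-equivariant isometry defined on $D_\nu\otimes Z_\nu$.

By Lemma 2, every tower has polynomial $\tau$. There are polynomially many towers, since each is specified by its kind and at most three shapes. It remains to decompose $S^\lambda$ into $S_J$-translates of towers.

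**Step 4: chains of subsets.** Apply Lemma 6 with $K=2^{d+1}$, and index the maps by strings of $d+1$ bits. For each pair $(\nu,T)$ and each $e\in\{0,1\}$, define

$$T^{(0)}=T,\qquad T^{(a)}=f_{\alpha_a}(T^{(a-1)})\quad(1\le a\le|\nu|).$$

The symbol $\alpha_a$ records whether $a=1$, the bit $e$, and the $a$th least significant binary digit of each of $\nu_1,\dots,\nu_{d-1}$.

Let $\nu'\prec\nu$ and $a=|\nu|-|\nu'|$. We claim that

$$(\nu',T^{(a)})\ \text{ determines }\ (\nu,T,e). \tag{11}$$

Indeed, Lemma 6 lets us undo the maps one at a time, until we reach the symbol marked as first. This recovers $a$, $T$, $e$ and every $\nu_i$ modulo $2^a$. Since $0\le\nu_i-\nu_i'\le a<2^a$, it recovers $\nu$.

**Step 5: covering.** Process the shapes $\nu\subseteq\mu$ in order of decreasing size. We maintain the following property. For each unprocessed $(\nu,T)$, the uncovered part of $E(\nu,T)$ is an orthogonal sum of at most two spaces $S^{\bar\nu}\otimes\pi N$, where $N\subseteq Z_\nu$ is a piece, $\pi\in S_J$ and $\pi T_\nu=T$. This holds initially, with $N=Z_\nu$.

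To process $(\nu,T)$, number these spaces by $e\in\{0,1\}$. Consider one of them, with the chain belonging to $(\nu,T,e)$. Changing $\pi$ outside $T_\nu$ does not change $\pi N$. We may therefore arrange that $\pi$ sends the first $|T|+a$ elements of $J$ onto $T^{(a)}$, for every $a\le|\nu|$.

Add $\pi\Theta(N)$ to the decomposition. It covers $S^{\bar\nu}\otimes\pi N$. Its other summands lie in the spaces $E(\nu',T^{(|\nu|-|\nu'|)})$ with $\nu'\prec\nu$. These spaces are unprocessed, and by (11) no earlier tower has used them. The new tower is thus orthogonal to all earlier ones, and the last column of the table preserves the property.

At the end, all of $S^\lambda$ is covered. Lemma 2 completes the proof. ∎

**Theorem 8.** For every $d$ there is a constant $C_d$ such that, for every $\lambda\vdash n$ with at most $d$ rows, $S^\lambda$ has an orthonormal basis contained in at most $(n+1)^{C_d}$ orbits of $S_n$.

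**Proof.** Induct on $d$. For $d=1$ the module is one-dimensional. For a shape with exactly $d\ge2$ rows, put $\delta=1/(2^{d+1}+3)$. Use Proposition 5 if $n-\lambda_1\ge\delta n$, and Proposition 7 otherwise. ∎

## 6. ICT Decomposition and Bases of Equivariant Spaces

### 6.1 Cartesian Tensor Product Spaces

**Theorem 9.** Let $G\le O(d)$ and $V=\mathbb R^d$.

1. The space $V^{\otimes n}$ has an orthogonal decomposition under $G$ with $(n+1)^{O_d(1)}$ isomer classes. Each component has a definite Young symmetry, that is, it lies in one summand of (1).
2. The space $\operatorname{Hom}_G(V^{\otimes n},V^{\otimes n'})$ has a Frobenius-orthonormal basis with $(n+n'+1)^{O_d(1)}$ isomer classes.

The same statements hold for $G\le U(d)$ and $V=\mathbb C^d$.

**Proof.** Decompose each $F_\lambda$ orthogonally into $G$-irreducible subspaces $Y$, and let $w$ run through the basis of $S^\lambda$ from Theorem 8. By (1), the spaces $Y\otimes w$ form an orthogonal decomposition. We have $\pi(Y\otimes w)=Y\otimes\pi w$. There are polynomially many pairs $(\lambda,Y)$ by (2), which proves the first statement.

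For the second, use the orthogonal decomposition

$$\operatorname{Hom}_G(V^{\otimes n},V^{\otimes n'})=\bigoplus_{\lambda,\lambda'}\operatorname{Hom}_G(F_\lambda,F_{\lambda'})\otimes\operatorname{Hom}(S^\lambda,S^{\lambda'}).$$

Take the elements $A\otimes w'w^\top$. Here $A$ runs through an orthonormal basis of the first factor, and $w,w'$ run through the bases from Theorem 8. There are polynomially many choices of $(\lambda,\lambda',A)$ and of the orbits of $w,w'$.

Complexifying (1) and the bases gives the unitary case. ∎

Isomeric projectors have isomorphic images. For $O(3)$ and $n\ge2$, all weights $0,\dots,n$ occur, so at least $n+1$ classes are needed. For $U(d)$, each of the $\Theta_d(n^{d-1})$ shapes needs its own class. Polynomial growth, with an exponent that increases with $d$, is therefore unavoidable in the first statement.

### 6.2 Extension to General Spaces

**Corollary 10.** Fix $L$. For tensor products of at most $n$ irreducible $O(3)$-spaces of weight at most $L$, there are orthogonal decompositions with $(n+1)^{O_L(1)}$ classes under permutations of equal factors. The same bound holds for orthonormal bases of equivariant maps between two such products.

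**Proof.** Collect the factors of equal weight and parity. There are at most $2L+2$ collections, and (1) applies to each with $d\le2L+1$. The product becomes a sum of polynomially many spaces $F\otimes S$. The group $O(3)$ acts only on $F$, which has polynomial dimension. The module $S$ is a product of at most $2L+2$ modules $S^\lambda$, so it has polynomial $\tau$ by Theorem 8 and Lemma 2. The proof of Theorem 9 now applies. ∎

Direct sums of such products are treated one summand at a time, or one pair of summands for maps.

## 7. Related Works

Explicit ICT decompositions were given for rank three by Coope et al. (1965), for rank four by Andrews and Ghoul (1982), and for rank five by Bonvicini (2024). Shao et al. (2025) give orthogonal decompositions for every rank and compute them through rank nine. Goff and Thompson (2026) construct orthonormal bases adapted to both rotations and permutations. We know of no earlier polynomial bound on the number of isomer classes in an orthogonal ICT decomposition.

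Reusing a tensor by permuting its indices is an established practice, for example in the tensor reduction of Feynman integrals (Goode et al., 2024). When the Brauer diagrams are linearly independent, the symmetric orthogonalization of Löwdin (1950) turns them into an orthonormal basis of invariants forming one orbit. For $O(3)$ this fails from rank eight onward, where 105 diagrams span a space of dimension 91.

The closest mathematical question concerns orthogonal $*$-bases of symmetry classes of tensors. Such bases consist of symmetrized standard basis tensors. Wang and Gong (1991) found them for the dihedral group of order eight in $S_4$, which is the group of our switches. For the full symmetric group and fixed $d$, such a basis would lie in polynomially many orbits. However, the preprint arXiv:2612.34916 proves that for large $n$ it exists only when $\lambda=(n)$. Theorem 8 shows that polynomially many orbits suffice for every symmetry class once the generating tensors may be chosen freely.

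Several ingredients come from elsewhere. Lemma 4 uses dense coding (Bennett and Wiesner, 1992), and von Korff and Kempe (2004) use entanglement to make reorderings of particles distinguishable. The trace estimate in Proposition 5 is of the kind used in spectrum estimation (Keyl and Werner, 2001). The appearance of induced modules after restricting a shape with a long first row parallels the shift theorem for FI-modules (Nagpal, 2015). The main additional work here is to complete the basis exactly while keeping the number of orbits polynomial.

## 8. Discussion

We have not optimized $C_d$. The value given by the proof is far too large to help at rank 10. We also have no nontrivial lower bound on $\tau(S^\lambda)$, and we do not know whether $n+1$ classes always suffice for $O(3)$.

Our bounds count distinct arrays. For $O(3)$, the representatives of the embeddings $Y\otimes w$ contain $3^nn^{O(1)}$ real numbers in total, while the full change-of-basis matrix has $9^n$ entries. One must still specify a permutation for each component. Path matrices can be regenerated from their paths, so Theorem 3 is not a lower bound on description length. We make no claim about running time.

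## 9. Conclusion

Path matrices give exponentially many decomposition matrices even after isomers are identified. Neither orthogonality nor completeness forces this growth. In every fixed dimension, polynomially many tensors and their index permutations give a complete orthogonal decomposition and orthonormal bases of the equivariant spaces. The least possible exponent remains open.

## Appendix A. Proofs

**Proof of Lemma 2.** For part 1, choose an optimal basis of each $E_i$ and translate it to the corresponding summands. An induced representation is an orthogonal sum of translates of the original one. For part 3, take products of basis vectors.

For part 2, an equivariant isometry preserves orthonormality and sends each $\Gamma'$-orbit into one $\Gamma$-orbit. If $A$ is an isomorphism of orthogonal representations, then $A^\top A$ commutes with the group. Hence $A(A^\top A)^{-1/2}$ is an equivariant isometry. ∎

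**Proof of Lemma 6.** Fix $t<s$. Join each pair $(\alpha,T)$ with $|T|=t$ to the $(t+1)$-subsets containing $T$. Each pair has degree $|J|-t\ge Ks$, and each $(t+1)$-subset has degree $K(t+1)\le Ks$. Counting edges verifies Hall's condition, so there is a matching that covers all the pairs. These matchings, over all $t<s$, define the maps. ∎
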